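# Limit Sets of Distributed Learning in Regularized Coordination Games: A Sharp Dimension Bound and Lower Bounds for Every Order of Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games of $N$ agents with scalar strategies and a strongly concave, possibly non smooth, potential. An agent updates by best response, or by maximizing a minorizer of the potential in its own strategy. The gaps between the potential and the minorizers are assumed to be uniformly smooth. For cyclic play and $N\ge3$, we prove that the set of limit points has Hausdorff dimension at most $N-3$. Conversely, every continuum in the sphere $S^{N-3}$ occurs for some game and initial profile. Thus cyclic play always converges with three agents, and need not converge with four. With six or more agents, there is a game and an initial profile from which no order of play converges to a Nash equilibrium. Up to logarithmic factors, the Nash gap can stay above $t^{-1/2}$ under cyclic play ($N\ge3$), and above $t^{-1}$ under every order ($N\ge5$). Both exponents are optimal for Lipschitz potentials.

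## 1 Introduction

In a coordination game, each agent weighs a private reward against a benefit shared by the group. The shared benefit often has kinks, for instance when it measures the absolute distance to a target. Krishnan, Le Cadre and Bušić [1] regularize such games so that the potential becomes strongly concave. They show that a centralized minorization-maximization (MM) scheme then converges exponentially fast, with or without kinks.

Their guarantee for distributed learning is weaker. The limit points of iterative best response form a non empty, compact and connected set of Nash equilibria [1, Lemma 10 and Theorem 11]. This set is shown to be a single point when the shared benefit is differentiable [1, Theorem 12]. A distributed version of MM is tested numerically, and the analysis of other minorizers is left open.

It is natural to hope that the connected limit set is always a point. With scalar strategies every best response is unique, each step gains a fixed multiple of its squared length, and the potential has a single maximizer. One may also hope that a better minorizer or a better order of play restores the exponential rate.

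This paper determines how far these hopes can be met. For cyclic play, the largest possible dimension of the limit set is exactly $N-3$ when $N\ge3$. From six agents on, neither the order of play nor the choice among smoothly touching minorizers can guarantee convergence.

## 2 Literature Review

Best response in a potential game is coordinate ascent on the potential. It has been known since Warga [2] that a kink can stop this method short of the optimum. The standard positive results say that limit points are coordinatewise optima, for exact updates [3] and for surrogates [4]. Convergence of the whole sequence follows from the Kurdyka-Łojasiewicz inequality when the coupling between blocks is smooth [5]. For piecewise affine objectives, Voráček and Werner [6] prove convergence of bounded runs under one tie-breaking rule, and exhibit cycling under another.

The closest counterexamples are those of Powell [7] and of Bolte and Pauwels [8]. Powell's objective is not convex, and its iterates circle near six edges of a cube. We use the same circuit of edges, in dimension $N$ and at a shrinking scale. Bolte and Pauwels obtain non convergence for a smooth convex function on the plane, by building the function around a prescribed path. We follow that general plan. Their function has a continuum of minimizers, so it is not strongly convex. Ghosh [9] finds thresholds in the number of players for best response in continuous time. His results concern different dynamics, and his three-versus-four threshold concerns strategic complements.

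Several of our tools are borrowed. The class of minorizers is modelled on the first-order surrogates of Mairal [10]. Interpolation by a supremum of quadratics is used as in [11]. Bounding a descent path through half-spaces that contain its future goes back to Manselli and Pucci [12]. The trigonometric polynomials in Section 7.3 describe the edges of the symmetric moment curve [13, 14].

### 2.1 Contributions

All results concern scalar strategies and a strongly concave potential. The allowed updates are the $B$-steps of Definition 1, which include best response and distributed proximal MM.

1. For cyclic play and $N\ge3$, the limit set has Hausdorff dimension at most $N-3$. For $N\le3$, cyclic play converges (Theorem 4).
2. For $N\ge3$, every continuum in $S^{N-3}$ is the limit set of cyclic play in some game. In that game the Nash gap is at least $c/(\sqrt t\log t)$ at every time $t\ge2$ (Theorem 6).
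3. For $N\ge5$, there is a game in which every order of play, including random, adaptive and simultaneous play, has Nash gap at least $c/(t\log^{3/2}t)$. For $N\ge6$, the game can be chosen so that no order converges to an equilibrium (Theorem 7).
4. For four agents, we give a potential that is the minimum of eight quadratics, on which best response fails to converge from an open set of profiles (Proposition 8).

In items 2 and 3, the game depends on $B$ and on the regularization weight, and play starts from a specified profile. Both rates are optimal for Lipschitz potentials, up to a factor $\sqrt{\log t}$.

### 2.2 Structure of the paper

Section 3 collects facts from convex analysis. Sections 4 and 5 define the game and the dynamics. The dimension bound is proved in Section 6, and the lower bounds in Section 7. Section 8 gives the explicit example, and Section 9 concludes.

## 3 Overview of Facts from Convex Analysis

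We use three standard facts.

**(F1)** Let $f$ be convex and finite near $x\in\mathbb R^n$. Then $\partial f(x)$ is non empty, convex and compact. Near $x$, the map $\partial f$ is bounded and has closed graph. The subgradients at $x$ of the restriction of $f$ to the $i$th coordinate line are the numbers $g_i$ with $g\in\partial f(x)$ [15, Sections 23–24].

**(F2)** Let $C\subset\mathbb R^n$ be a convex body and $0\le r<n$. The boundary points at which the normal cone has dimension at least $n-r$ can be covered by countably many sets of finite $r$-dimensional Hausdorff measure. This is the theorem of Anderson and Klee [16]; see also [17, Section 2.2].

**(F3)** If the steps of a bounded sequence in $\mathbb R^n$ tend to zero, its limit points form a *continuum*, that is, a non empty compact connected set.

### 3.1 Notation and symbols

Norms are Euclidean, and $S^n$ is the unit sphere of $\mathbb R^{n+1}$. We write $\mathcal H^r$ for Hausdorff measure. For an integer $t$, let $i(t)\in\{1,\dots,N\}$ be congruent to $t$ modulo $N$. Auxiliary symbols are local to the section in which they appear.

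## 4 Game Model

We use the model of [1]. Agent $i$ chooses $x_i$ from a compact interval $\mathcal X_i$, and $\mathcal X=\prod_i\mathcal X_i$. Its utility is
$$J_i^\lambda(x)=a_i\big(\mathcal J(x)+\lambda H(x)\big)+G_i(x_i),\qquad 0<a_N\le\dots\le a_1 .$$
Here $\mathcal J$ is the collective benefit, $H\le0$ is the regularizer, and $G_i$ is the prospect-theoretic value of the private reward.

**Assumption 1.** The functions $\mathcal J$ and $G_i$ are continuous and concave. The function $H$ is differentiable and strongly concave with modulus $\mu>0$, and $\lambda>0$.

The game has the weighted potential $\Phi^\lambda=\mathcal J+\lambda H+\sum_iG_i/a_i$. We work with $f=-\Phi^\lambda$, which is strongly convex with modulus $\sigma=\lambda\mu$. The *Nash gap* is
$$\epsilon(x)=\max_i\ \max_{y\in\mathcal X_i}\ a_i\big(f(x)-f(y,x_{-i})\big).$$
It is the least $\epsilon$ for which $x$ is an $\epsilon$-Nash equilibrium.

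Our counterexamples are *team games*. By this we mean that $a_i=1$, $G_i=0$ and $H=-\|x\|^2$, and that $\mathcal J$ is concave and Lipschitz on $\mathcal X$.

## 5 Learning Dynamics for Nash Equilibria

**Definition 1.** Let $B\ge0$. In a *$B$-step* from $x$, agent $i$ selects a differentiable function $h:\mathcal X_i\to[0,\infty)$ with
$$h(x_i)=0,\qquad |h'(y)|\le2B|y-x_i| .$$
It then moves to a maximizer of the minorizer $y\mapsto\Phi^\lambda(y,x_{-i})-h(y)$.

Best response is the case $h=0$. The distributed MM update of [1] is the case $h(y)=\beta(y-x_i)^2$, with $\beta\le B$. Bregman minorizers are included when their generator has second derivative in $[0,2B]$. In all cases $h(y)\le B(y-x_i)^2$.

**Definition 2.** A *$B$-run* is a sequence $(x(t),t\ge0)$ in which, at each time $t\ge1$, the agents in some set $I_t$ take $B$-steps from $x(t-1)$ and the others stay put. The sets $I_t$ and the functions $h$ may be chosen in any manner. The run is *cyclic* if $I_t=\{i(t)\}$. We write $\Omega$ for its set of limit points, and $\ell_t=\|x(t)-x(t-1)\|$.

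The next two lemmas extend the basic properties of best response in [1] to $B$-steps.

**Lemma 1.** *Let a $B$-step of agent $i$ lead from $x$ to $x'$, and let $\ell=\|x'-x\|$.*

1. *$f(x)-f(x')\ge c\ell^2$, where $c>0$ depends only on $\sigma$ and $B$.*
2. *The function $f(\cdot,x_{-i})$ on $\mathcal X_i$ has a subgradient at $x_i'$ of absolute value at most $2B\ell$.*

*Proof.* Let $\theta=\sigma/(2\sigma+8B)$. Comparing $x'$ with $x+\theta(x'-x)$ gives
$$f(x')\le(1-\theta)f(x)+\theta f(x')-\tfrac\sigma2\theta(1-\theta)\ell^2+B\theta^2\ell^2 .$$
Since $\theta\le1/2$ and $B\theta\le\sigma/8$, part 1 holds with $c=\theta\sigma/8$. By first-order optimality, $-h'(x_i')$ is a subgradient, which gives part 2. $\square$

**Lemma 2.** *In a cyclic $B$-run, $\sum_t\ell_t^2<\infty$. The set $\Omega$ is a continuum of Nash equilibria on which $f$ is constant. If $f$ is Lipschitz, then $\sum_t\epsilon(x(t))^2<\infty$.*

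*Proof.* By Lemma 1, $f(x(t))$ is non increasing and $\sum\ell_t^2<\infty$. Hence $f$ is constant on $\Omega$, and (F3) applies.

Fix $i$, and let $s\in[t+1,t+N]$ satisfy $i(s)=i$. By Lemma 1, for all $y\in\mathcal X_i$,
$$f(x(s))-f(y,x_{-i}(s))\le2B\ell_s\operatorname{diam}\mathcal X .$$
Uniform continuity of $f$ now gives $\epsilon(x(t))\to0$, so all limit points are equilibria. If $f$ is Lipschitz, the same inequality gives $\epsilon(x(t))\le C(\ell_{t+1}+\dots+\ell_{t+N})$. $\square$

For comparison, consider greedy play, in which the agent with the largest gain plays a best response. Each step raises the potential by at least $\epsilon(x(t))/a_1$. Therefore
$$\sum_t\epsilon(x(t))\le a_1\big(\max\Phi^\lambda-\Phi^\lambda(x(0))\big).\tag{1}$$

## 6 Characterizing the Limit Set

The main step is to show that a simple kink captures the whole run.

**Lemma 3.** *Consider a cyclic $B$-run with $N\ge3$, and let $z\in\Omega$ be interior to $\mathcal X$. Suppose that $\partial f(z)$ spans a space of dimension at most two, and that none of its elements has two zero coordinates. Then $x(t)\to z$.*

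*Proof.* **Step 1: the normals.** Since $0\notin\partial f(z)$, there is a vector $w$ with $\langle g,w\rangle>0$ on $\partial f(z)$. Write $\hat g=g/\langle g,w\rangle$. The vectors $\hat g$, for $g\in\partial f(z)$, lie on an affine line $\bar n+\mathbb Rm$.

As $z$ is an equilibrium, (F1) gives for each $i$ such a vector $n_i=\bar n+\theta_im$ with zero $i$th coordinate. For $j\ne i$, the $i$th coordinate of $n_j$ equals $(\theta_j-\theta_i)m_i$, and it is non zero by hypothesis. So the $\theta_i$ are distinct and all $m_i\ne0$. Moreover, $n_i$ is the only point of the line with zero $i$th coordinate. We extend $n_i$ and $\theta_i$ periodically to all integer indices.

Fix $\delta>0$. By (F1), the following holds for all small $R>0$. If $\|x-z\|\le2R$, $g\in\partial f(x)$ and $|g_i|\le R$, then $\langle g,w\rangle>0$ and $\|\hat g-n_i\|\le\delta$. For such $x$ and $i$, convexity gives
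$$\langle n_i,x'-x\rangle\le\delta\|x'-x\|\qquad\text{whenever }f(x')\le f(x).\tag{2}$$

Suppose that $x(t)\not\to z$, and take $R$ small enough that the run leaves the $R$-ball about $z$ infinitely often. Choose times $t_0\to\infty$ with $x(t_0)\to z$. Let $t_1$ be the first later time with $\|x(t_1)-z\|\ge R$. Passing to a subsequence, $x(t_1)\to z'\in\Omega$ with $\|z'-z\|=R$. Below, $o(1)$ refers to this subsequence.

By Lemma 1 and (F1), for large $t_0$ inequality (2) applies with $x=x(s)$ and $i=i(s)$, for every $s\in[t_0-N,t_1+N]$.

**Step 2: the length of one step.** Define
$$b(s,s')=\langle n_s,x(s)-x(s')\rangle,\qquad D_s=b(s,s+N)+\delta\|x(s+N)-x(s)\| .$$
By (2), $b(s,s')\ge-\delta\|x(s')-x(s)\|$ for $s'\ge s$. In particular $D_s\ge0$. Fix $t\in(t_0,t_1]$ and put
$$E_t=\sum_{|s-t|\le N}(D_s+\delta\ell_s).$$

We claim that $b(s,s')\ge-E_t$ for all $s,s'$ in the window $[t-1,t+N-1]$. This is clear if $s'\ge s$. If $s'<s$, then $s-N\le s'$, and the claim follows from
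$$b(s,s')=b(s-N,s')-b(s-N,s).$$

Let $u_s=\langle m,x(s)\rangle$. Step $s$ changes only coordinate $i(s)$, so $\langle n_s,x(s)\rangle=\langle n_s,x(s-1)\rangle$. Take $t'\in\{t-1,t\}$ and $s'\in\{s-1,s\}$, with $s$ and $s'$ in the window. Then
$$(\theta_s-\theta_t)(u_{s'}-u_{t'})=b(s,t')+b(t,s')\ge-2E_t .\tag{3}$$
Let $\theta_*=\min_{i\ne j}|\theta_i-\theta_j|$. There are two cases.

- Suppose that $\theta_{t+1}$ and $\theta_{t-1}$ lie on the same side of $\theta_t$. Apply (3) with $(s,s',t')=(t+1,t,t-1)$ and with $(t-1,t-1,t)$. This gives $|u_t-u_{t-1}|\le2E_t/\theta_*$.
- Suppose that they lie on opposite sides. Since $\theta_{t+N-1}=\theta_{t-1}$, there is $k\in[t+1,t+N-2]$ such that $\theta_k$ and $\theta_{k+1}$ lie on opposite sides of $\theta_t$. Apply (3) with $s'=k$ and $s=k,k+1$. This gives $|u_k-u_{t'}|\le2E_t/\theta_*$ for both values of $t'$. Hence $|u_t-u_{t-1}|\le4E_t/\theta_*$.

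Since $|u_t-u_{t-1}|=|m_{i(t)}|\ell_t$, we obtain $\ell_t\le CE_t$, with $C$ independent of $\delta$ and $R$.

**Step 3: summation.** Let $\Lambda=\sum_{t_0<t\le t_1}\ell_t$, so that $\Lambda\ge R-o(1)$. The terms $b(s,s+N)$ telescope, and the steps tend to zero. Thus
$$\sum_{t_0<s\le t_1}D_s\le\sum_{i=1}^N\langle n_i,z-z'\rangle+N\delta\Lambda+o(1).$$
The point $z'$ is an interior equilibrium and $f(z)=f(z')$. So (2) applies at $x=z'$ for every $i$, and gives $\langle n_i,z-z'\rangle\le\delta R$. Summing $\ell_t\le CE_t$ now yields
$$\Lambda\le C'\delta(\Lambda+R)+o(1),$$
with $C'$ independent of $\delta$ and $R$. If $\delta$ was chosen with $C'\delta\le1/4$, this contradicts $\Lambda\ge R-o(1)$. $\square$

It remains to count the points at which Lemma 3 does not apply.

**Theorem 4.** *Let Assumption 1 hold, and consider a cyclic $B$-run. If $N\ge3$, then $\Omega$ is covered by countably many sets of finite $\mathcal H^{N-3}$ measure. In particular, its Hausdorff dimension is at most $N-3$. If $N\le3$, the run converges to a Nash equilibrium.*

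*Proof.* We may assume that $N\ge3$ and that every $\mathcal X_i$ has positive length. Otherwise, add or substitute agents who have a separate quadratic cost and rest at its minimum.

Assume also that $\Omega$ has more than one point. The value $\bar f$ of $f$ on $\Omega$ then exceeds $\min f$, so $C=\{x\in\mathcal X:f(x)\le\bar f\}$ is a convex body. By Lemmas 2 and 3, each $z\in\Omega$ is of one of the following kinds.

1. It is interior to $\mathcal X$, and $\partial f(z)$ spans at least three dimensions.
2. It is interior to $\mathcal X$, and some subgradient has two zero coordinates.
3. It lies in the relative interior of a face of dimension between $1$ and $N-1$. As $z$ is an equilibrium, the restriction of $f$ to this face has a subgradient with a zero coordinate.
4. It is a vertex of $\mathcal X$.

Subgradients are outer normals to $C$, so (F2) covers the points of the first kind. There are finitely many points of the fourth kind.

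For the second and third kinds, the restriction of $f$ to a face (possibly $\mathcal X$ itself) has a subgradient in a coordinate subspace $E$ of dimension at most $N-2$. There are finitely many choices of the face and of $E$; fix one. At most one point has subgradient zero.

Fix an integer $L$. Let $z,z'\in\Omega$ have subgradients $g,g'\in E$ with norms in $(0,L]$. Strong convexity and $f(z)=f(z')$ give
$$\langle g,z-z'\rangle\ge\tfrac\sigma2\|z-z'\|^2,\qquad\langle g',z'-z\rangle\ge\tfrac\sigma2\|z-z'\|^2 .$$
Divide by $\|g\|$ and $\|g'\|$ respectively, and add. This yields
$$\|z-z'\|\le\frac L\sigma\left\|\frac g{\|g\|}-\frac{g'}{\|g'\|}\right\| .$$
These points therefore form a Lipschitz image of a subset of the unit sphere of $E$. Such an image has finite $\mathcal H^{N-3}$ measure. Taking the union over $L$ proves the covering statement.

For $N=3$, it follows that $\Omega$ is countable. A countable continuum is a single point. $\square$

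Thus, with at most three agents, differentiability of $\mathcal J$ is not needed for convergence. The limit need not maximize the potential, as [1, Example 1] shows.

## 7 Non Convergence of Learning Dynamics

The agents will circle around a small cube whose centre drifts along a prescribed curve. At time $t$ the cube has size about $1/(\sqrt t\log t)$. These sizes are square summable, as Lemma 2 requires. They are also much larger than $1/t$, so a drift of speed $1/t$ is only a small perturbation. Such a drift has infinite length.

### 7.1 A Potential with a Prescribed Path

Let $p_0=(-1,\dots,-1)$. For $t\in\mathbb Z$, obtain $p_t$ from $p_{t-1}$ by changing the sign of coordinate $i(t)$. Then $p_{t+N}=-p_t$. The vector $d_t=(p_t-p_{t-1})/2$ is, up to sign, the unit vector of coordinate $i(t)$. In this section, congruences are modulo $2N$.

**Definition 3.** A *frame* consists of a proper subspace $V\subset\mathbb R^N$ and finite sets $A_t=A_{t+2N}\subset V$. Each $v\in A_t$ must satisfy $\langle v,p_s\rangle\le1$ for all $s$, and be of one of two types.

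- *Vertex type:* equality holds exactly when $s\equiv t$.
- *Edge type:* equality holds exactly when $s\equiv t$ or $s\equiv t-1$.

Each $A_t$ must contain both types.

Write $r(\tau)=1/(\sqrt\tau\log\tau)$ and $r_t=r(t)$.

**Proposition 5.** *Fix a frame, a number $B\ge0$, and a continuum $K$ in the unit sphere of $W=V^\perp$. There are a function $f$ with $f-\frac16\|\cdot\|^2$ convex and Lipschitz on $\mathbb R^N$, a multiple $T$ of $2N$, and points $z_t\in[-\frac32,\frac32]^N$, $t\ge T$, with limit set $K$, such that the following hold for the potential $-f$ on $[-2,2]^N$.*

1. *Every $B$-step of agent $i(t+1)$ from $z_t$ leads to $z_{t+1}$, and*
$$f(z_t)-f(z_{t+1})\ge\frac1{2(t+1)\log^{3/2}(t+1)} .$$
2. *Every $B$-step of agent $i$ from $z_t$ stays at $z_t$ if $i=i(t)$, or if $A_t$ contains vectors $v,v'$ with $v_i>0>v_i'$.*
3. *If $\langle v,p_t+2d_{t+2}\rangle<1$ for all $v\in\bigcup_sA_s$, then $f(z_t+2r_td_{t+2})\le f(z_t)-r_t$.*

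*Proof.* Put $\kappa=12B+1$. By finiteness, there is $\gamma>0$ with two properties. First, every non zero coordinate of a vector of the frame has absolute value at least $\gamma$. Second, $\langle v,b\rangle<1$ implies $\langle v,b\rangle\le1-\gamma$, for $v$ in the frame and $b$ of the form $p_t$ or $p_t+2d_{t+2}$.

We choose a constant $M$ in Step 3. The integer $T$ is chosen last, large enough for the finitely many requirements below.

**Step 1: the centre.** The $1/n$-neighbourhood of $K$ in the unit sphere of $W$ is open and connected. So it contains a smooth loop that passes within $1/n$ of every point of $K$. We base all these loops at one point of $K$, and make them constant near their ends.

Traverse the loops in succession, each slowly enough. This gives a smooth curve $\varphi$ on the sphere, with limit set $K$, whose first three derivatives are bounded. Define
$$\xi(\tau)=\sqrt{1+2(\log\tau)^{-1/2}}\ \varphi(\log\tau)\in W,\qquad\xi_t=\xi(t).$$
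For $n=1,2,3$, the $n$th derivatives of $\xi$ and of $r$ are $O(\tau^{-n})$.

**Step 2: the path.** Let $m=m(t,i)\in\{0,\dots,N-1\}$ be the remainder of $t-i$ modulo $N$. Define $z_t$ by
$$(z_t)_i=\xi(t-m)_i+r(t-m)\,(p_t)_i .$$
The limit set of $(z_t)$ is $K$, and $z_t\in[-\frac32,\frac32]^N$ for large $t$. Only coordinate $i(t)$ changes from $z_{t-1}$ to $z_t$. For large $t$,
$$z_t-z_{t-1}=\ell_td_t,\qquad\ell_t=r_t+r_{t-N}+O(1/t)\in[r_t,3r_t].\tag{4}$$

For an integer $j$ and a real $\tau$, define $E_j(\tau)\in\mathbb R^N$ by
$$E_j(\tau)_i=\xi(\tau-m)_i-\xi(\tau)_i+\big(r(\tau-m)-r(\tau)\big)(p_j)_i,\qquad m=m(j,i).$$
It depends only on $j$ modulo $2N$. Its $n$th derivative is $O(\tau^{-1-n})$ for $n=0,1,2$.

Now use $r$ as the variable, with inverse function $\tau(r)$. We have $\tau'=O(\tau/r)$ and $\tau''=O(\tau/r^2)$. Set
$$P_j(r)=rp_j+E_j(\tau(r)),\qquad P_j(0)=0 .$$
Since $\tau r^2=1/\log^2\tau$, the chain rule gives, as $r\to0$,
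$$P_j(r)=r\big(p_j+o(1)\big),\qquad P_j'(r)=p_j+o(1),\qquad P_j''(r)=O(\log^2r).\tag{5}$$
By construction, $z_t=\xi_t+P_t(r_t)$.

**Step 3: values and subgradients.** Let $\Psi(r)=Mr+r^{3/2}$ with $M>0$, and prescribe the values
$$F_t=\tfrac12\|\xi_t\|^2+\Psi(r_t).$$
Since $\frac12\|\xi_t\|^2=\frac12+(\log t)^{-1/2}$ and $r_t$ decreases,
$$F_{t-1}-F_t\ge\frac1{2t\log^{3/2}t}=\tfrac12r_t^2\sqrt{\log t}.\tag{6}$$

For $v\in A_t$, we seek a vector $g=g_{t,v}=\xi_t+Mv+\eta$, with $\eta\in V$, such that
$$\langle g,P_t'(r_t)\rangle=\Psi'(r_t),\qquad\langle g,d_t\rangle=M\langle v,d_t\rangle-\kappa r_t .\tag{7}$$
These equations prescribe $\langle\eta,P_t'(r_t)\rangle$ and $\langle\eta,d_t\rangle$. By (5) and $\langle v,p_t\rangle=1$, the prescribed values are $-\langle\xi_t,p_t\rangle+o(1)$ and $-\langle\xi_t,d_t\rangle+o(1)$.

The forms $\langle\cdot,p_t\rangle$ and $\langle\cdot,d_t\rangle$ are independent on $V$, because $A_t$ contains both types. Hence, for all large $t$, there is a solution with
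$$\|g_{t,v}-Mv\|\le C_0,\tag{8}$$
where $C_0$ depends on the frame but not on $M$. We now fix $M=\big(C_0(\sqrt N+2)+2\big)/\gamma$.

Define
$$q_{s,v}(x)=F_s+\langle g_{s,v},x-z_s\rangle+\tfrac16\|x-z_s\|^2,\qquad f=\sup_{s\ge T,\ v\in A_s}q_{s,v}.$$
Then $f-\frac16\|\cdot\|^2$ is a supremum of affine functions with bounded coefficients. So it is convex and Lipschitz.

**Step 4: an upper bound on each piece.** Write $g=g_{s,v}$. We claim that for $y\in W$, $r\in[0,r_T]$ and $u\in\mathbb R^N$,
$$q_{s,v}\big(y+P_s(r)+u\big)\le\tfrac12\|y\|^2+\Psi(r)-(r-r_s)^2+\langle g,u\rangle+\tfrac12\|u\|^2 .\tag{9}$$

The difference between the argument and $z_s$ is the sum of $y-\xi_s$, $P_s(r)-P_s(r_s)$ and $u$. The quadratic term of $q_{s,v}$ is at most half the sum of their squared norms. We treat the three parts separately.

Since $g-\xi_s$ is orthogonal to $W$,
$$\tfrac12\|\xi_s\|^2+\langle g,y-\xi_s\rangle+\tfrac12\|y-\xi_s\|^2=\tfrac12\|y\|^2 .$$

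Next let $\chi(r)=\Psi(r)-\langle g,P_s(r)\rangle$. By (7), $\chi'(r_s)=0$. We have $\Psi''=\frac34r^{-1/2}$, while $\langle g,P_s''\rangle=O(\log^2r)$ uniformly in $s$. So for large $T$ we have $\chi''\ge2N+2$ and $\|P_s'\|^2\le2N$ on $(0,r_T]$. Therefore
$$\Psi(r_s)+\langle g,P_s(r)-P_s(r_s)\rangle+\tfrac12\|P_s(r)-P_s(r_s)\|^2\le\Psi(r)-(r-r_s)^2 .$$
Adding these two relations and the terms in $u$ proves (9).

**Step 5: interpolation.** We show that $q_{s,v}(z_t)\le F_t$ for all $s,t\ge T$ and $v\in A_s$. By Definition 3, there are three cases.

*Case $t\equiv s$.* Apply (9) with $y=\xi_t$, $r=r_t$ and $u=0$.

*Case $t+1\equiv s$, with $v$ of edge type.* Apply (9) with $y=\xi_{t+1}$, $r=r_{t+1}$ and $u=-\ell_{t+1}d_s$. Here $\langle g,d_s\rangle=-\kappa r_s$ by (7). Using (4),
$$q_{s,v}(z_t)\le F_{t+1}-(r-r_s)^2+3\kappa r_sr+\tfrac92r^2\le F_{t+1}+10\kappa^2r^2 .$$
By (6), this is at most $F_t$ when $T$ is large.

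*Case $\langle v,p_t\rangle<1$.* More generally, let $b\in\{p_t,\ p_t+2d_{t+2}\}$ satisfy $\langle v,b\rangle<1$. Apply (9) with $y=\xi_t$, $r=0$ and
$$u=P_t(r_t)+r_t(b-p_t)=r_t\big(b+o(1)\big).$$
By (8) and the choice of $M$, for large $T$ we get
$$q_{s,v}\big(z_t+r_t(b-p_t)\big)\le\tfrac12\|\xi_t\|^2+r_t\big(M(1-\gamma)+C_0(\sqrt N+2)+1\big)\le F_t-r_t .\tag{10}$$
The choice $b=p_t$ settles this case.

Since $q_{t,v}(z_t)=F_t$, we conclude that $f(z_t)=F_t$, and that $g_{t,v}\in\partial f(z_t)$ for all $v\in A_t$. Part 3 follows from (10) with $b=p_t+2d_{t+2}$. The inequality in part 1 is (6).

**Step 6: the moves.** If $v_i\ne0$, then by (8) the $i$th coordinate of $g_{t,v}$ has the sign of $v_i$ and absolute value at least $2$. For $v$ of vertex type, $\langle v,d_t\rangle>0$, so $\langle g_{t,v},d_t\rangle\ge2\ge\kappa r_t$. For $v$ of edge type, $\langle g_{t,v},d_t\rangle=-\kappa r_t$. Hence
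$$f(z_t+\theta d_t)\ge f(z_t)+\kappa r_t|\theta|\qquad\text{for all }\theta.\tag{11}$$

In both situations of part 2, $z_t$ is thus the unique minimizer of $f$ along coordinate $i$. The function $h$ is non negative and vanishes at the current strategy, so the agent stays.

Finally, consider a $B$-step of agent $i(t)$ from $z_{t-1}$. Parametrize its line by $z_{t-1}+\theta d_t$, and regard $h$ as a function of $\theta$. Then
$$h(\theta)\ge h(\ell_t)-4B\ell_t|\theta-\ell_t| .$$
For $\theta\in[0,2\ell_t]$, this follows from the bound on $h'$. For other $\theta$, the right side is non positive, because $h(\ell_t)\le B\ell_t^2$.

Since $4B\ell_t\le12Br_t<\kappa r_t$, inequality (11) shows that $\theta=\ell_t$ is the unique minimizer of $f+h$. This proves part 1. $\square$

To obtain a team game with a given $\lambda>0$, apply the proposition with $B/(6\lambda)$ in place of $B$. Then set
$$\mathcal J=-6\lambda\big(f-\tfrac16\|\cdot\|^2\big),\qquad x(0)=z_T .$$
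The potential of this game is $\Phi^\lambda=-6\lambda f$.

It remains to supply frames. The vectors $p_0,\dots,p_{N-1}$ form a basis of $\mathbb R^N$. So we may identify a vector $v$ with the sequence $c_s=\langle v,p_s\rangle$, and every sequence with $c_{s+N}=-c_s$ arises in this way. Note that $\langle v,d_s\rangle=(c_s-c_{s-1})/2$.

### 7.2 Cyclic Play

**Theorem 6.** *Let $N\ge3$, $\lambda>0$ and $B\ge0$, and let $K\subseteq S^{N-3}$ be a continuum. There are a team game on $[-2,2]^N$, a profile $x(0)$ and a constant $c>0$ with the following property. Every cyclic $B$-run from $x(0)$ has a limit set isometric to $K$, and satisfies*
$$\epsilon(x(t))\ge\frac c{\sqrt t\log t}\qquad\text{for all }t\ge2 .$$

*Proof.* Let $V$ be spanned by the sequences $\cos(\pi s/N)$ and $\sin(\pi s/N)$. Then $\dim W=N-2$, and we place $K$ in the unit sphere of $W$. Let $A_t$ consist of the two sequences
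$$\cos\frac{\pi(s-t)}N\qquad\text{and}\qquad\frac{\cos\big(\pi(s-t+\frac12)/N\big)}{\cos(\pi/2N)} .$$
The first is of vertex type and the second is of edge type. By Proposition 5, every cyclic $B$-run satisfies $x(t)=z_{T+t}$.

All sequences in $V$ obey $c_t+c_{t+2}=2\cos(\pi/N)\,c_{t+1}$. Also $0\le2\cos(\pi/N)-1<1$. So every $v$ in the frame satisfies
$$\langle v,p_t+2d_{t+2}\rangle=c_t+c_{t+2}-c_{t+1}=\big(2\cos(\pi/N)-1\big)c_{t+1}<1 .$$
Part 3 of the proposition now gives $\epsilon(z_t)\ge6\lambda r_t$, the deviation being feasible for large $T$. $\square$

Taking $K=S^{N-3}$ shows that Theorem 4 is sharp for every $N\ge3$. With five agents, the limit set can be a whole sphere or a Sierpiński carpet. The rate is also nearly sharp: by Lemma 2, no Lipschitz potential can keep the Nash gap above $c/\sqrt{t\log t}$.

### 7.3 Arbitrary Order of Play

In the game above, an agent could make a large gain by moving out of turn. Two more dimensions allow us to remove every such opportunity.

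**Theorem 7.** *Let $N\ge5$, $\lambda>0$ and $B\ge0$, and let $K\subseteq S^{N-5}$ be a continuum. There are a team game on $[-2,2]^N$, a profile $x(0)$ and a constant $c>0$ such that every $B$-run from $x(0)$ has the following properties.*

1. *At each profile visited, exactly one agent has a profitable deviation.*
2. *$\epsilon(x(t))\ge c/(t\log^{3/2}t)$ for all $t\ge2$.*
3. *Either the run is eventually constant at a profile that is not an equilibrium, or its limit set is isometric to $K$. The latter holds if every agent is active infinitely often.*

*In particular, for $N\ge6$ and $K$ a circle, no $B$-run from $x(0)$ converges to a Nash equilibrium.*

*Proof.* Let $V$ be spanned by the sequences $\cos(k\pi s/N)$ and $\sin(k\pi s/N)$, for $k=1,3$. Then $\dim W=N-4$, and we place $K$ in the unit sphere of $W$. The space $V$ is invariant under shifts of $s$. It therefore suffices to define $A_0$, and to obtain $A_t$ by shifting.

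For an integer $j$ with $|j|<2N/3$, put
$$b=\cos\frac{\pi j}{2N}>\frac12,\qquad X_s=\cos\frac{\pi(2s-j)}{2N},\qquad c^j_s=\frac{3b^2X_s-X_s^3}{2b^3}.$$
Then $c^j\in V$, and
$$1-c^j_s=\frac{(X_s-b)^2(X_s+2b)}{2b^3}\ge0 .$$
Equality holds exactly when $s\equiv0$ or $s\equiv j$.

Let $A_0$ consist of $c^{-1}$, which is of edge type, and of the sequences $v^j=(1-\delta)c^j+\delta c^0$, which are of vertex type. Choose $\delta\in(0,1)$ so small that $v^j_j>v^j_s$ whenever $s\not\equiv0,j$.

Consider an agent $i$ with $2\le i\le N-1$. Set $s=i$ if $i<2N/3$, and $s=i-N$ otherwise. Since $N>3$, both $s$ and $s-1$ are non zero and smaller than $2N/3$ in absolute value. Hence
$$\langle v^s,d_s\rangle>0>\langle v^{s-1},d_s\rangle .$$
So $A_0$ contains vectors whose $i$th coordinates have opposite signs. After shifting, the same holds in $A_t$ for every agent other than $i(t)$ and $i(t+1)$.

By Proposition 5, at $z_t$ every agent except $i(t+1)$ is at its best response and stays put. Agent $i(t+1)$, if active, moves the profile to $z_{t+1}$. Thus every $B$-run follows $z_T,z_{T+1},\dots$, advancing at most once per time step. All three claims follow from part 1 of the proposition. $\square$

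The theorem holds for every realization of the sets $I_t$, so randomization does not help. By (1), its rate cannot be raised to $c/(t\log t)$. Centralized MM converges exponentially fast in the same game [1, Proposition 13]. That rate is therefore out of reach for unilateral updates of the kind in Definition 1.

## 8 An Explicit Example

The potentials of Section 7 have infinitely many pieces, and we analysed them from one initial profile. Neither feature is needed for best response to fail with four agents.

Let $N=4$, $\mathcal X=[-3,3]^4$, $\omega=e^{\mathrm i\pi/4}$ and $\zeta=\omega^3$. We use the linear coordinates
$$u=\sum_{j=1}^4x_j\omega^j,\qquad y=\sum_{j=1}^4x_j\zeta^j,$$
which satisfy $|u|^2+|y|^2=2\|x\|^2$. On $\mathbb C$ we use the real inner product. Define
$$\alpha_t=\operatorname{Re}(\omega^{-t}u),\qquad\rho_t=-\operatorname{Im}(\omega^{-t}u),\qquad w_t=y-\mathrm i^tu,$$
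$$Q_t=\rho_t+\rho_t^2+(\alpha_t-\rho_t)^2+\delta|w_t|^2,\qquad f=\max_{1\le t\le8}Q_t .$$
The $Q_t$ are strongly convex quadratics with period $8$ in $t$. So for any $\lambda>0$, a positive multiple of $-f$ is the potential of a team game.

**Proposition 8.** *For all small $\delta>0$, cyclic best response has a circle as its limit set from every initial profile with $0<\rho_1<\delta^2/3$ and $1<|w_1|<2$.*

*Proof.* All implied constants are absolute. Direct calculation gives
$$\alpha_t=\sqrt2\rho_{t+1}-\rho_t,\qquad\alpha_{t+1}=\rho_{t+1}-\sqrt2\rho_t,\qquad w_{t+1}-w_t=-2(\zeta^t\rho_t+\zeta^{t+1}\rho_{t+1}).\tag{12}$$

**One step.** Agent $i(t)$ moves $(u,y)$ along real multiples of $(\omega^t,\zeta^t)$. This changes $\alpha_t$, and leaves $\rho_t$ and $w_t$ fixed.

Suppose that $0<\rho_t\le\delta^2$ and $|w_t|\le3$. Consider the segment of the agent's line on which $0.9\le\rho_{t+1}/\rho_t\le1.1$. It lies inside $\mathcal X$. On it we have $\alpha_t<0.6\rho_t$, and $\rho_s<0.6\rho_t$ for $s\not\equiv t,t+1$ modulo $8$. Moreover, for all $s$,
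$$Q_s-Q_t=\rho_s-\rho_t+O(\delta\rho_t).$$
So the segment contains a point where $Q_t=Q_{t+1}=f$. At this point, the slopes of $Q_t$ and $Q_{t+1}$ with respect to $\alpha_t$ are $2(\alpha_t-\rho_t)<0$ and $1/\sqrt2+O(\delta)>0$. It is therefore the best response.

From now on, $\rho_t$ and $w_t$ denote their values during step $t$. Put $m_t=(w_t+w_{t+1})/2$. By (12), the equation $Q_t=Q_{t+1}$ reads
$$\rho_{t+1}\big(1-4\delta\langle m_t,\zeta^{t+1}\rangle\big)=\rho_t\big(1+4\delta\langle m_t,\zeta^t\rangle\big)-\Delta_t,\tag{13}$$
where $\Delta_t=-\rho_{t+1}^2+4\sqrt2\rho_t\rho_{t+1}-3\rho_t^2\in[\rho_t^2,3\rho_t^2]$.

**Eight steps.** Suppose that $\rho=\rho_t\in(0,\delta^2/3)$, and that $w=w_t$ satisfies $\frac12\le|w|\le\frac52$. During the next eight steps, $0.4\rho\le\rho_s\le2.2\rho$ and $w_s=w+O(\rho)$. So the analysis above applies to each of them.

Let $c_s=4\delta\langle w,\zeta^s\rangle$. Then (13) gives
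$$\log(\rho_{s+1}/\rho_s)=\log(1+c_s)-\log(1-c_{s+1})-\Theta(\rho),\tag{14}$$
where $\Theta(\rho)$ lies between two positive multiples of $\rho$. Since $c_{s+4}=-c_s$, the logarithms on the right cancel over eight steps. Hence
$$\rho_{t+8}=\rho-\Theta(\rho^2).\tag{15}$$

Put $A=4\mathrm i\delta\cot(3\pi/8)\,w$, so that $\langle A,\zeta^{s+1}-\zeta^s\rangle=c_s+c_{s+1}$. By (14),
$$\rho_s=\rho\big(1+\langle A,\zeta^s-\zeta^t\rangle+O(\delta^2)\big).$$
Over a full period, $\sum_s\zeta^s=0$ and $\sum_s\zeta^s\langle A,\zeta^s\rangle=4A$. Summing the last identity in (12) therefore gives
$$w_{t+8}-w_t=-16\rho A+O(\delta^2\rho).$$
Thus the argument of $w$ decreases by $\Theta(\delta\rho)$.

**The whole run.** As long as these conditions hold at the times $1,9,17,\dots$, equation (15) telescopes and gives $\sum_s\rho_s^2=O(\rho_1)=O(\delta^2)$.

For $s\ge2$, both ends of step $s$ satisfy $f=Q_s$, so the step lowers $f$ by $O(\rho_s^2)$. Since $f(x(s))=\delta|w_s|^2+O(\rho_s)$, we get $|w_s|^2=|w_1|^2+O(\delta)$. By induction, the conditions hold forever.

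Now (15) gives $\rho_s\to0$ and $\sum_s\rho_s=\infty$. Since $f(x(s))$ converges, $|w_s|$ tends to some $R\ge1/2$. The argument of $w_s$ tends to $-\infty$, with vanishing increments. The limit set is thus the circle $\{u=0,\ |y|=R\}$. $\square$

## 9 Conclusions and Future Work

For scalar strategies and a strongly concave potential, the limit set of cyclic play has dimension at most $N-3$ when $N\ge3$, and this bound is attained. The differentiability assumption in [1] can therefore be dropped from the convergence statement exactly when there are at most three agents. With six or more agents, no order of $B$-steps guarantees convergence to an equilibrium.

Three questions remain. We do not know whether some order of play always converges for four or five agents. Our lower bounds do not cover damped best responses, or minorizers whose gap to the potential has kinks of its own. Finally, our games are finely tuned, and we do not know whether non convergence can survive small perturbations of the utilities.
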